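# Reviews or Ratings: A Short Proof of the Information Loss Formula

Claude

*Autonomous unpublished manuscript*

Murphy (2025) shows that when signals are weak, the loss from replacing a full review by a coarse rating is a ratio of two Fisher informations. This paper gives a short, self-contained proof. I split the squared Hellinger distance into two nonnegative parts that bracket the rate of learning. Fatou's lemma bounds each part from below and the Cauchy–Schwarz inequality bounds their sum from above, which determines the rate. The proof requires only a positive, locally absolutely continuous density. I also give short proofs of the ranking of review systems, of the formula under signal-dependent reporting, and of the uniform bound for binary reviews, whose constant falls from 3.25 to 3.05.

## 1 Introduction

A rating says less than a written review, but more people are willing to leave one. A platform choosing between the two needs to know how many ratings a review is worth. The main theorem of Murphy (2025), Theorem 2 there, gives the answer when individual signals are weak: the Fisher information of the signal divided by that of the rating.

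The difficulty lies in the definition of the rate of learning, which minimizes an integral over an exponent $\lambda$. The weak-signal limit has to pass through both the integral and the minimum. Murphy's proof differentiates twice under the integral sign, argues that the movement of the minimizing exponent can be ignored, and applies l'Hôpital's rule twice.

This paper handles the integral and the minimum together. The inequality $e^x\ge 1+x$ places the rate between two numbers, $D_+$ and $D_-$, that do not involve $\lambda$. Both are integrals of nonnegative functions. After rescaling, each is asymptotically at least half of the Fisher information, while their sum never exceeds the whole of it. So both converge to one half of it. The argument uses no second derivative of the density, no dominating function, and no information about the minimizing exponent.

Section 2 fixes notation. Section 3 states the ranking of review systems and the main theorem, Section 4 treats binary reviews, and Section 5 treats signal-dependent reporting. Theorems carry the same numbers as in Murphy (2025), but no result of that paper is used. Appendix A contains the proofs. A reader interested only in the main theorem needs just Lemma 1 and Theorem 2.

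### 1.1 Related Literature

The model, the three theorems, and the device of counting silence as one more review are due to Murphy (2025).

The local relationship between Chernoff and Fisher information is older. Poor and Thomas (1977) derive small-signal conditions for quantizers designed by divergence criteria. Sason (2011, Proposition 2) states the relationship for finite alphabets, where it is a calculus exercise. This covers the rating but not the full review. For the full review, a termwise Taylor expansion needs a bound on the integrated remainder that is uniform in $\lambda$.

The closest technique is the standard proof of differentiability in quadratic mean (van der Vaart 1998, Lemma 7.6). It gives the limit at $\lambda=1/2$, after which the other exponents and the minimum still have to be treated. I borrow its Cauchy–Schwarz estimate. Applying Fatou's lemma to two complementary pieces is familiar from proofs of Scheffé's lemma. The upper bound in Lemma 1 is an unnormalized form of the variational bound on Chernoff information (van Erven and Harremoës 2014, Theorems 30 and 32), evaluated at the geometric mean. What I add is the choice of pieces, which lets a single Fatou argument both pass to the limit and remove the minimum. I have not seen this combination elsewhere.

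The ranking theorem rests on Chernoff (1952), and Murphy obtains it by citing Torgersen (1981). I prove it directly by the classical change of measure. Nussbaum and Szkoła (2009, Appendix) give that argument for arbitrary supports, with four cases for the location of the minimizing exponent. Here one inequality covers all four.

Finally, asymmetric binary thresholds for the densities of Section 4 were studied by Cabral Farias, Moisan, and Brossier (2013) and Wang, Zhu, and Xu (2018).

## 2 Model

The state is $\theta\in\{L,H\}$, and both values have positive prior probability. A platform picks an action from a finite set $A$ and receives utility $u(x,\theta)$ from action $x$. No action is optimal in both states.

Each of $N$ reviewers holds a real signal. Given $\theta$, signals are independent with density $f_\theta$. A *review system* is a measurable map $r:\mathbb R\to\mathbb R$, and the *full review* is $r_f(s)=s$. Independently of everything else, a reviewer with signal $s$ reports $r(s)$ with probability $p_r$, and otherwise reports the null review $\emptyset$. Let $u^*(r,N)$ be the platform's expected utility when it acts optimally on the reports.

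For probability densities $a,b$ with respect to a common measure, put

$$
\nu(a,b):=1-\min_{\lambda\in[0,1]}\int_{\{ab>0\}}a^\lambda b^{1-\lambda}.
$$

The minimum exists because the integrand is continuous in $\lambda$ and at most $a+b$. The *learning efficiency* $\nu(r)$ is $\nu(a,b)$, where $a$ and $b$ are the densities of a submitted review in states $L$ and $H$.

From Section 3.2 onward, signals have the form

$$
f_L(s)=f(s+\mu),\qquad f_H(s)=f(s-\mu),\qquad \mu>0,
$$

and the learning efficiency is written $\nu(\mu;r)$.

**Assumption 1.** The density $f$ is positive and locally absolutely continuous on $\mathbb R$.

Let $F$ be the distribution function of $f$, and let $I_f:=\int (f')^2/f\in(0,\infty]$ be its Fisher information.

### 2.1 Discussion of Model

Assumption 1 is weaker than Murphy's first assumption, that $f$ is continuous and log-concave with full support. For such a density, $\log f$ is finite and concave, hence locally Lipschitz.

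Murphy's second assumption, absolute continuity of $f$ and $f'$, is introduced to make the Fisher information well defined. The formula for learning loss holds without it, and the loss is finite exactly when $I_f<\infty$. For the finiteness assertion in Murphy's theorem, that assumption must be read as including $I_f<\infty$. Appendix B shows that smoothness and log-concavity alone do not imply this.

The conditions on the prior and on $u$ are implicit in Murphy's strict ranking. If either fails, all review systems give the same utility.

## 3 Quantifying Information Loss

### 3.1 Quality and Frequency

With many reviewers, the platform ranks systems by the product of reporting rate and learning efficiency.

**Theorem 1.** *If $p_r\nu(r)>p_{r'}\nu(r')$, then $u^*(r,N)>u^*(r',N)$ for all sufficiently large $N$.*

A system $r$ therefore beats the full review when its reporting rate is higher by a factor exceeding $\nu(r_f)/\nu(r)$. This ratio is the *learning loss* of $r$.

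### 3.2 Threshold Rules and Scarce Information

Fix $k\ge2$ and thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_k=\infty$. The *threshold rule* $r_\tau$ reports which bin $(\tau_{i-1},\tau_i]$ contains the signal. (Repeated thresholds would only add empty bins.) With $f(\pm\infty):=0$, define

$$
J_\tau:=\sum_{i=1}^k\frac{\big(f(\tau_i)-f(\tau_{i-1})\big)^2}{F(\tau_i)-F(\tau_{i-1})}.
$$

The following lemma removes the exponent from the problem. It comes from replacing $\lambda\mapsto a^\lambda b^{1-\lambda}$ by its tangent at $\lambda=1/2$.

**Lemma 1.** *Let $a,b$ be positive probability densities. Set*

$$
g:=\sqrt{ab},\qquad z:=\tfrac12\log(a/b),\qquad d_\pm:=g\,(e^{\pm z}-1\mp z),\qquad D_\pm:=\int d_\pm .
$$

*Then $d_\pm\ge0$, $\ d_++d_-=(\sqrt a-\sqrt b)^2$, and*

$$
\tfrac12(D_++D_-)\le\nu(a,b)\le\max\{D_+,D_-\}.
$$

When $a$ and $b$ are close, $d_+$ and $d_-$ are both close to $gz^2/2$. The two bounds then meet, which gives the main theorem.

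**Theorem 2.** *Under Assumption 1, as $\mu\to0$,*

$$
\frac{\nu(\mu;r_f)}{\mu^2}\to\frac{I_f}{2}
\qquad\text{and}\qquad
\frac{\nu(\mu;r_\tau)}{\mu^2}\to\frac{J_\tau}{2}.
$$

*Hence the limiting learning loss is*

$$
\kappa(0;r_\tau):=\lim_{\mu\to0}\frac{\nu(\mu;r_f)}{\nu(\mu;r_\tau)}=\frac{I_f}{J_\tau}.
$$

*It lies in $[1,\infty)$ if $I_f<\infty$, and is infinite otherwise.*

## 4 Application: Binary Reviews

Murphy models homogeneity of tastes by the densities $f_\alpha(s)\propto e^{-|s|^\alpha}$, $\alpha\ge1$, and bounds the loss of the best binary review by 3.25. One explicit threshold gives a better bound for all $\alpha$ at once.

**Proposition 1.** *Let $f=f_\alpha$ with $\alpha\ge1$, and let $r_\tau$ be the binary rule with threshold $\tau=2^{-1/\alpha}$. Then*

$$
\kappa(0;r_\tau)<2e\int_{1/2}^\infty\frac{e^{-y}}{y}\,dy<3.05 .
$$

A binary review that is submitted 3.05 times as often as the full review is therefore preferred, once $\mu$ is small and $N$ is large given $\mu$.

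*Remark 1.* Proposition 1(iii) of Murphy (2025) has the constant $2e^2\int_1^\infty y^{-1}e^{-y}dy\approx3.24$, so its inequality follows. It also asserts that the optimal loss converges to this constant as $\alpha\to\infty$. The bound above shows that this further assertion is incorrect.

## 5 Extension: Signal-Dependent Reporting

Now let a reviewer with signal $s$ report with probability $p_rq(s)$, where $p_r\in(0,1]$ and $q:\mathbb R\to[0,1]$ is measurable. Let $\rho(\mu;r)$ be $\nu(a,b)$ for the two distributions of a report, with the null review included. Write $p_f:=p_{r_f}$, $\ell:=f'/f$, and

$$
E(\phi):=\int\phi\,q f,\qquad E(\phi;\tilde r):=\int_{\{r=\tilde r\}}\phi\,q f .
$$

**Theorem 3.** *Suppose that Assumption 1 holds, $I_f<\infty$, and $r$ takes finitely many values $\tilde r$. As $\mu\to0$,*

$$
\frac{2\rho(\mu;r_f)}{p_f\,\mu^2}\to E(\ell^2)+\frac{p_fE(\ell)^2}{1-p_fE(1)},
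\qquad
\frac{2\rho(\mu;r)}{p_r\,\mu^2}\to\sum_{\tilde r}\frac{E(\ell;\tilde r)^2}{E(1;\tilde r)}+\frac{p_rE(\ell)^2}{1-p_rE(1)},
$$

*where terms belonging to reports of probability zero are omitted.*

When the second limit is positive, the quotient of the two is Murphy's formula (6). Continuity of $q$ is not needed.

## 6 Conclusion

The formula for learning loss follows from a tangent line, Fatou's lemma, and the Cauchy–Schwarz inequality. Log-concavity matters in Murphy's model because it makes threshold rules optimal. It plays no part in computing how much information a given rule loses.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Theorem 1.** Let $a,b$ be the densities of one report, possibly null, in states $L,H$. A subscript $N$ on a density denotes its $N$-fold product. The null review has probability $1-p_r$ in both states, so

$$
m:=\min_{\lambda\in[0,1]}\int_{\{ab>0\}}a^\lambda b^{1-\lambda}=(1-p_r)+p_r\big(1-\nu(r)\big)=1-p_r\nu(r).
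$$

Put $c_\theta(x):=\Pr(\theta)\big(\max_y u(y,\theta)-u(x,\theta)\big)\ge0$. Then $u^*(r,N)$ falls short of the full-information utility by

$$
\int\min_{x\in A}\big\{c_L(x)\,a_N+c_H(x)\,b_N\big\}.
$$

Every action has a positive coefficient, and each of $c_L,c_H$ vanishes at some action. The shortfall therefore lies between two fixed positive multiples of $B_N:=\int\min\{a_N,b_N\}$. It suffices to show that $B_N^{1/N}\to m$, since the system with smaller $m$ then eventually has the smaller shortfall.

Take a minimizing $\lambda$ and let $h:=a^\lambda b^{1-\lambda}\mathbb 1\{ab>0\}$. From $\min\{a_N,b_N\}\le h_N$ we get $B_N\le m^N$, which settles the case $m=0$.

If $m>0$, let $Q$ have density $h/m$, and let $Y$ be either $\log(a/h)$ or $\log(b/h)$. For $t\in(0,1]$, the function $he^{tY}$ is again a weighted geometric mean of $a$ and $b$. Minimality gives $1\le\mathbb E_Qe^{tY}<\infty$. Since $(e^{tY}-1)/t$ decreases to $Y$ as $t\downarrow0$, monotone convergence gives $0\le\mathbb E_QY<\infty$.

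Apply the law of large numbers to both choices of $Y$. For each $\varepsilon>0$, the event $\min\{a_N,b_N\}\ge e^{-\varepsilon N}h_N$ has $Q^N$-probability tending to one. Hence $B_N\ge(1-o(1))\,e^{-\varepsilon N}m^N$, as required. □

**Proof of Lemma 1.** Since $e^x\ge1+x$, we have $d_\pm\ge0$. Since $a=ge^z$ and $b=ge^{-z}$, we have $d_++d_-=a+b-2g=(\sqrt a-\sqrt b)^2$. In particular $D_\pm<\infty$. For $\lambda\in[0,1]$,

$$
a^\lambda b^{1-\lambda}=ge^{(2\lambda-1)z}\ \ge\ g+(2\lambda-1)gz=\lambda(a-d_+)+(1-\lambda)(b-d_-).
$$

Integrating gives $1-\int a^\lambda b^{1-\lambda}\le\lambda D_++(1-\lambda)D_-$, with equality at $\lambda=1/2$. Maximize over $\lambda$. □

**Proof of Theorem 2.** By Lemma 1, it is enough to show for each system that $D_+/\mu^2$ and $D_-/\mu^2$ both have the stated limit.

Suppose that a given review has likelihoods $a=P(\mu)$ and $b=P(-\mu)$, where $P$ is positive and differentiable at $0$. Then $g\to P(0)$ and $z/\mu\to P'(0)/P(0)$. Because $e^x-1-x=x^2/2+o(x^2)$,

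$$
\frac{d_\pm}{\mu^2}\to\frac{P'(0)^2}{2P(0)}. \tag{1}
$$

*Threshold rule.* Bin $i$ has $P(t)=F(\tau_i+t)-F(\tau_{i-1}+t)$. Summing (1) over the $k$ bins gives $D_\pm/\mu^2\to J_\tau/2$.

*Full review.* Signal $s$ has $P(t)=f(s+t)$, so (1) holds for almost every $s$. By Fatou's lemma,

$$
\liminf_{\mu\to0}\frac{D_\pm}{\mu^2}\ge\frac{I_f}{2}. \tag{2}
$$

This settles the case $I_f=\infty$. Otherwise, since $\sqrt f$ is locally absolutely continuous, the Cauchy–Schwarz inequality gives

$$
D_++D_-=\int\left(\int_{-\mu}^{\mu}\frac{f'(s+t)}{2\sqrt{f(s+t)}}\,dt\right)^{2}ds
\le 2\mu\int_{-\mu}^{\mu}\int\frac{f'(s+t)^2}{4f(s+t)}\,ds\,dt=\mu^2I_f. \tag{3}
$$

Together, (2) and (3) force $D_\pm/\mu^2\to I_f/2$.

Finally, $J_\tau$ is a finite sum whose first term $f(\tau_1)^2/F(\tau_1)$ is positive, so the ratio converges to $I_f/J_\tau$. The limit is at least one, because Hölder's inequality on each bin gives $\nu(\mu;r_\tau)\le\nu(\mu;r_f)$. □

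### A.2 Proofs for Section 4

**Proof of Proposition 1.** Let $\beta:=1/\alpha\in(0,1]$ and $G(\beta):=\int_{1/2}^\infty y^{\beta-1}e^{-y}dy$. The substitution $y=s^\alpha$ gives

$$
f(s)=\frac{e^{-|s|^\alpha}}{2\Gamma(1+\beta)},\qquad
I_f=\frac{\Gamma(2-\beta)}{\beta\,\Gamma(1+\beta)},\qquad
1-F(\tau)=\frac{\beta\,G(\beta)}{2\Gamma(1+\beta)}.
$$

By convexity, $\Gamma\le1$ on $[1,2]$. Theorem 2 therefore yields

$$
\kappa(0;r_\tau)=\frac{I_f\,F(\tau)(1-F(\tau))}{f(\tau)^2}
=2e\,\Gamma(2-\beta)\,G(\beta)\,F(\tau)
\le2e\,G(\beta)\Big(1-\frac{\beta G(\beta)}2\Big).
$$

With $\gamma$ denoting Euler's constant, the alternating series for the exponential integral gives

$$
G(0)=\log2-\gamma+\tfrac12-\tfrac1{16}+\tfrac1{144}-\cdots\in(0.55,\,0.561).
$$

The function $G$ is convex and $G(1)=e^{-1/2}<\tfrac65G(0)$. Thus $G(\beta)\le G(0)(1+\beta/5)$, and this upper bound lies in $(\tfrac12,1)$. Since $x\mapsto x(1-\beta x/2)$ increases on $[0,1]$,

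$$
\kappa(0;r_\tau)\le2e\,G(0)\Big(1+\frac\beta5\Big)\Big(1-\frac\beta4\Big)<2e\,G(0)<3.05. \qquad\square
$$

### A.3 Proofs for Section 5

**Proof of Theorem 3.** Since $f>0$, the two states have the same null sets of reports. Discard the impossible reports. Lemma 1 then applies, and it remains to compute the limits of $D_\pm/\mu^2$.

*Atoms.* Each atom has probabilities $P(\pm\mu)$, where $P(t)=\int w(s)f(s+t)\,ds$. Here $w=p_rq\,\mathbb 1\{r=\tilde r\}$ for the rating $\tilde r$, and $w=1-p_rq$ or $w=1-p_fq$ for a null review. As $\int|f'|\le\sqrt{I_f}<\infty$, Fubini's theorem gives

$$
P(t)-P(0)=\int_0^t\int w(s)f'(s+v)\,ds\,dv .
$$

The inner integral is continuous in $v$, by continuity of translation in $L^1$. Hence $P'(0)=\int wf'$, and the same calculation with $w=1$ shows that $\int f'=0$. By (1), the atom contributes $(\int wf')^2/(2\int wf)$ in the limit. Substituting each $w$ gives every term in the statement except $E(\ell^2)$.

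*Submitted full reviews.* These have densities $w(s)f(s\pm\mu)$ with $w=p_fq$. Their contribution is $\mu^{-2}\int w\,d_\pm$, where $d_\pm$ are the functions for the full review in the proof of Theorem 2. By Fatou's lemma,

$$
\liminf_{\mu\to0}\ \mu^{-2}\int w\,d_\pm\ge\tfrac12\int w\,\ell^2f ,
$$

and the same holds with $1-w$ in place of $w$. The two rescaled integrals add up to $\mu^{-2}\int d_\pm$, which was shown to converge to $I_f/2$, the sum of the two lower bounds. Each therefore converges to its lower bound. This gives the remaining contribution $p_fE(\ell^2)/2$. □

## B Finiteness of the Fisher Information

This appendix supports the remark in Section 2.1 and is not used in the proofs above. I construct a positive log-concave density for which $f$ and $f'$ are absolutely continuous on all of $\mathbb R$, yet $I_f=\infty$.

For $t\in(0,\pi/2)$, let

$$
k_t(s):=\begin{cases}1 & s\le0,\\ \cos s & 0\le s\le t,\\ e^{-(s-t)\tan t}\cos t & s\ge t.\end{cases}
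$$

This function is positive, nonincreasing and log-concave, and its derivative is Lipschitz. It satisfies $k_t\le1$, $|k_t'|\le1$ and $\int|k_t''|\le2$. For a sequence $t_n\in(0,\pi/2)$, put

$$
\varphi(s):=e^{-s^2}\prod_{n\ge1}k_{t_n}(s-2n).
$$

On $(-\infty,2n+2]$, only the first $n$ factors of the product differ from one. So $\varphi$ is positive and log-concave, and the product rule gives

$$
\int_{2n}^{2n+2}\big(|\varphi'|+|\varphi''|\big)=O\big(n^2e^{-4n^2}\big).
$$

Thus $\varphi'$ and $\varphi''$ are integrable, and $\varphi$ and $\varphi'$ are absolutely continuous on $\mathbb R$.

On $[2n,2n+t_n]$ we have $|\varphi'/\varphi|\ge\tan(s-2n)$ and $\varphi\ge\eta_n\cos(s-2n)$, where $\eta_n>0$ depends only on $t_1,\dots,t_{n-1}$. Since $\int_0^{\pi/2}\tan^2s\,\cos s\,ds=\infty$, the $t_n$ can be chosen in turn so that each of these intervals contributes at least one to $\int(\varphi')^2/\varphi$. Then $f:=\varphi/\int\varphi$ has $I_f=\infty$, and by Theorem 2 every threshold rule has infinite limiting learning loss.
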